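# Interturn Fault Detection in IPMSMs: Exact Worst-Case Limits for Fault Current Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ortega *et al.* estimate the scaled inter-turn fault current of a permanent magnet synchronous motor with an open-loop observer, and propose a second observer to obtain finite convergence time. We determine how much any estimator can improve on the first one. The motor parameters are known, the currents are measured exactly, the voltage is uncertain, and the mechanical equation is not used.

When the fault current is arbitrary and its angular location is unknown, the open-loop observer is *exactly minimax optimal* for every motor, speed profile and horizon. The excitation hypothesis of the second observer is never satisfied. When the location is known, we find the least gain from voltage-error energy to estimation error, and an observer attaining it. Finite-time reconstruction is impossible if $L_d=L_q$. Otherwise it is guaranteed after a rotor sweep of $\arctan\sqrt{\max(L_d,L_q)/\min(L_d,L_q)}$, and after no smaller sweep. The energy bound persists with the equation of the shorted loop, provided the fault resistance may drift by an arbitrarily small amount and the nominal fault current has finitely many zeros, none at the final time.

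For arbitrary fault currents, constant speed and small saliency, we also obtain closed-form accuracy laws. For bounded voltage errors, the law changes form at the speed $\pi R_s/(2|L_d-L_q|)$.

*Index Terms:* Inter-turn short-circuit faults, minimax estimation, finite convergence time, saliency.

## I. Introduction

An inter-turn short-circuit fault (ITSCF) in a permanent magnet synchronous motor (PMSM) drives a current $i_f$ through a fraction $\eta$ of one winding. This current is not measured and must be inferred at the terminals. The relevant model-based work falls into two groups.

**[W1]** *Models and general-purpose estimators.* Zezula *et al.* [3] split the terminal current into the current of a healthy motor and a contribution along the faulty phase, which obeys its own first-order equation. Sliding mode observers and Kalman filters are compared in [4]. For induction motors, [5] estimates the severity with a particle filter, given the orientation of the fault.

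**[W2]** *Observers of the fault current.* Ortega, Bobtsov, Fang, Texis-Loaiza and Schiffer [1] estimate $|f|$, where $f=\frac{2\eta}{3}i_f$, by running a copy of the healthy motor. The rate of this open-loop observer (OLO) is set by the motor. To escape that restriction they propose a generalized parameter estimation-based observer (GPEBO) [6], which has finite convergence time (FCT) under an interval excitation (IE) hypothesis. Our comments concern the preprint [1]; we have not examined the full text of the journal version [2].

To our knowledge, no lower bound valid for all observers has been given for this problem. We prove such bounds together with matching upper bounds. Unless the shorted loop is mentioned, $f$ is an arbitrary signal, as in the propositions of [1].

**[R1]** *Unknown location.* Among all estimators that use the same signals as the OLO, none has a smaller worst-case error. Knowing the rotor angle, but not the faulty phase, gains at most a factor $\sqrt3$. Moreover, the regressor of the GPEBO in [1] is never IE.

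**[R2]** *Known location.* The problem reduces to a scalar equation whose only output is proportional to $\Delta:=L_d-L_q$. This gives the optimal gain for voltage errors of finite energy, an optimal observer, and the sharp rotor sweep for FCT. Under a mild condition on the zeros of $f$, the equation of the shorted loop does not lower this gain if the fault resistance can drift.

**[R3]** *Size of the improvement.* For voltage errors bounded by $\varepsilon$ and initial errors up to $\varepsilon/R_s$, the OLO can be wrong by $\varepsilon/R_s$ at every speed. With known location, constant speed, $|\omega\Delta|\ge R_s$ and a bounded inductance ratio, the optimal error after a quarter of an electrical turn has order $\varepsilon/|\omega\Delta|$. For small saliency we find the leading constants in steady state, uniformly in the speed.

The general tools are classical. Indistinguishable pairs and midpoint estimates come from optimal recovery [7], and the minimax reading of the Riccati equation from [8], [9]. Order reduction for noise-free outputs is due to [10], and the role of hidden modes under unknown inputs is described in [11]. The contribution is the solution of the resulting extremal problems for the faulty motor.

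Section II sets up the model. Sections III and IV treat unknown and known location, respectively. Section V derives the accuracy laws, Section VI evaluates them, and Section VII concludes. The appendices contain the acronyms and the derivation of the loop equation.

## II. Fault Model and Problem Formulation

### A. Model of the faulty motor

We identify $\mathbb R^2$ with $\mathbb C$, writing $i=i_d+ji_q$ and $v=v_d+jv_q$. A star denotes conjugation, and $Qz:=L_d\Re z+jL_q\Im z$. Let $L_-$ and $L_+$ be the smaller and larger of $L_d,L_q$, and put
$$L:=\frac{L_d+L_q}{2},\qquad \sigma:=\frac{\Delta}{2L}\in(-1,1).$$
The model of [1, Lemma 1], with an unknown voltage error $w$ added, is
$$Q\dot x=-j\omega(Qx+\phi)-R_sx+v+w,\qquad x=i+fe^{-j\theta},\qquad \dot\theta=\omega. \tag{1}$$
Here $x$ is the signal called $i_{\alpha\beta}$ in [1], and $\theta$ is the electrical rotor angle *measured from the axis of the faulty winding*. We say that the location is known when $\theta$ is known.

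The constants $R_s,L_d,L_q>0$ and $\phi$ are known, and $v,w$ are locally square integrable. The speed $\omega$ is a given smooth signal. Thus the mechanical equation is not used, as in [1], and we put no restriction on the load.

The *basic model* is (1) with an arbitrary real, absolutely continuous $f$. The *full model* adds the equation of the shorted loop,
$$\frac{d}{dt}(\ell f)+\rho f=-\Re[e^{j\theta}(v+w)],\qquad \rho:=\frac{3(\eta R_s+R_f)}{2\eta^2}-R_s. \tag{2}$$
Here $\eta>0$, $R_f$ is the fault resistance, and the inductance $\ell=\ell(\theta)$ is assumed smooth and positive. Appendix B derives (2) from the simulation model of [1].

### B. Estimation problem

An *observer* is any map from the measured signals on $[0,T]$, $T>0$, to an estimate of $|f(T)|$. It need not be linear, continuous or finite dimensional. It is *exact at $T$* if its error vanishes on all trajectories of the basic model with $w=0$.

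The following reduction is used throughout. Define
$$u:=L(1+\sigma e^{2j\theta})=|u|e^{j\varphi},\qquad m:=e^{j\theta}(Qi+\phi),\qquad y:=e^{j\theta}(v-R_si)-\dot m .$$
Note that $L_-\le\Re u\le|u|\le L_+$.

**Lemma 1.** For a real signal $g$, let $\mathcal Dg:=\frac{d}{dt}(ug)+R_sg$.

**(i)** Equation (1) is equivalent to
$$\mathcal Df=y+e^{j\theta}w. \tag{3}$$
Hence the trajectories with the same $(i,v,\theta)$ as a given one are precisely the pairs $(f+g,\ w+e^{-j\theta}\mathcal Dg)$.

**(ii)** If $s=|u|g$, then
$$\mathcal Dg=e^{j\varphi}(\dot s+as+jcs), \tag{4}$$
where
$$a=\frac{R_s(L_d\cos^2\theta+L_q\sin^2\theta)}{|u|^2}\in\Big[\frac{R_s}{L_+},\frac{R_s}{L_-}\Big],$$
$$c=\frac{\Delta}{|u|^2}\Big[\omega(L_d\cos^2\theta-L_q\sin^2\theta)-R_s\sin\theta\cos\theta\Big]. \tag{5}$$

*Proof:* Equation (1) says that $\frac d{dt}[e^{j\theta}(Qx+\phi)]=e^{j\theta}(v+w-R_sx)$. Since $Qz=L(z+\sigma z^*)$, we have $e^{j\theta}(Qx+\phi)=m+uf$. This gives (3).

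Substituting $ug=se^{j\varphi}$ gives (4), with
$$a=\Re\frac{R_s}{u},\qquad c=\Im\frac{\dot u+R_s}{u}. \tag{6}$$
The explicit formulas follow from $u=e^{j\theta}(L_d\cos\theta-jL_q\sin\theta)$ and $\dot u=j\omega\Delta e^{2j\theta}$. The bounds on $a$ follow from $|u|^2=L_d^2\cos^2\theta+L_q^2\sin^2\theta$. ∎

## III. Unknown Location: Optimality of the Linear Observer

The OLO integrates the differential equation for $x$ in (1), with $w=0$, from a chosen $\hat x(0)$. Its estimate is $|\hat x-i|$, so it uses only $(i,v,\omega)$. The error $\tilde x:=x-\hat x$ obeys
$$Q\dot{\tilde x}=-j\omega Q\tilde x-R_s\tilde x+w. \tag{7}$$

**Proposition 1.** Fix $\omega$, $T$ and $\hat x(0)$. Suppose that $(\tilde x(0),w)$ ranges over a nonempty set $\mathcal U=-\mathcal U$, and let
$$E:=\sup_{\mathcal U}|\tilde x(T)|.$$
The error of the OLO is at most $E$, and the following lower bounds hold.

**(i)** If $\theta(0)$ is unknown, then for every fixed $v$, every observer has worst-case error at least $E$ on the basic model.

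**(ii)** If $\theta(0)$ is known modulo $2\pi/3$, so that only the faulty phase is unknown, the same holds with $E/\sqrt3$.

**(iii)** Both bounds hold on the full model with known constants $\eta$ and $R_f$, if the worst case is also taken over $v$.

*Proof:* Since $|f|=|x-i|$, the upper bound is the triangle inequality.

Take an element of $\mathcal U$ and the corresponding solution $\tilde x$ of (7). Let $\theta^\pm$ be primitives of $\omega$ that differ by $2\pi/3$ or $-2\pi/3$. The vectors $e^{-j\theta^\pm}$ form a real basis of $\mathbb C$. There are therefore unique real, absolutely continuous signals $f^\pm$ with
$$2\tilde x=f^+e^{-j\theta^+}-f^-e^{-j\theta^-}. \tag{8}$$
Consider the two motors with states $\hat x\pm\tilde x$, voltage errors $\pm w$, angles $\theta^\pm$ and faults $f^\pm$. Both are admissible. By (8) they have the same terminal current, so every observer gives them the same estimate. For one of them the error is at least
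$$\tfrac12\big||f^+(T)|-|f^-(T)|\big|. \tag{9}$$

For (i), choose $\theta^+(0)$ so that $\tilde x(T)$ is a real multiple of $e^{-j\theta^+(T)}$. Then $|f^+(T)|=2|\tilde x(T)|$ and $f^-(T)=0$. Now take the supremum over $\mathcal U$.

For (ii), the three possible phases give six unit vectors $\pm e^{-j\theta(T)}$, spaced by $\pi/3$. Let $\theta^+$ correspond to the one nearest in direction to $\tilde x(T)$, at an angle $\alpha\le\pi/6$. Let $\theta^-$ correspond to its neighbor on the side away from $\tilde x(T)$. By the sine rule, (9) equals
$$|\tilde x(T)|\,\frac{\sin(\pi/3+\alpha)-\sin\alpha}{\sin(\pi/3)}=|\tilde x(T)|\,\frac{\cos(\pi/6+\alpha)}{\sin(\pi/3)}\ge\frac{|\tilde x(T)|}{\sqrt3}.$$

For (iii), observe that $\tilde x$ and $f^\pm$ do not depend on $v$. The two loop equations are
$$\Re(e^{j\theta^\pm}v)=-\frac d{dt}[\ell(\theta^\pm)f^\pm]-\rho f^\pm\mp\Re(e^{j\theta^\pm}w).$$
They form a real linear system for $v(t)$ whose determinant has modulus $\sin(2\pi/3)$. With its solution as the common voltage, both motors satisfy the full model. ∎

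**Corollary 1.** For every motor, speed profile and $T$, the following hold.

**(i)** If $\mathcal U=\{|\tilde x(0)|\le M,\ w=0\}$, then
$$E\ge M\exp\Big[-\frac{R_sT}{2}\Big(\frac1{L_d}+\frac1{L_q}\Big)\Big].$$
In particular, no observer is exact at $T$ when the faulty phase is unknown.

**(ii)** If $\mathcal U=\{|\tilde x(0)|\le\varepsilon/R_s,\ |w|\le\varepsilon\}$, then $E\ge\varepsilon/R_s$.

*Proof:* Let $\Phi$ be the real $2\times2$ transition matrix of (7). Claim (i) follows from $\|\Phi\|\ge\sqrt{\det\Phi}$ and Liouville's formula.

For (ii), take $Q\tilde x=z_0e^{-j\theta}$ and $w=R_s\tilde x$, where $z_0$ is a constant of modulus $\varepsilon L_-/R_s$. This pair solves (7) and is admissible. Choosing $z_0e^{-j\theta(T)}$ along the axis of inductance $L_-$ gives $|\tilde x(T)|=\varepsilon/R_s$. ∎

**Remark 1.** Corollary 1 is compatible with the FCT statement of [1, Proposition 2] because the hypothesis of that statement cannot hold. Its regressor is
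$$\Psi=\mathcal F[R_s\Phi_1-L_q\omega\Phi_2]+L_d\,p\mathcal F[\Phi_1],\qquad \mathcal F=\frac{\lambda}{p+\lambda},\quad p=\frac d{dt},$$
where $\Phi_1^\top,\Phi_2^\top$ are the rows of $\Phi$. The first row of (7) gives $L_d\dot\Phi_1+R_s\Phi_1-L_q\omega\Phi_2=0$. Hence $(p+\lambda)\Psi=0$, and $\Psi(t)=e^{-\lambda t}\Psi(0)$ for any initial states of the filters. The matrix $\int_0^T\Psi\Psi^\top dt$ has rank at most one, whereas IE requires rank two.

## IV. Known Location: The Optimal Observer

From now on $\theta$ is measured. Put $r:=|u|f$. Given an initial guess $r_0$ and a weight $q_0\ge0$, define the size $N$ of the uncertainty by
$$N^2:=q_0(r(0)-r_0)^2+\int_0^T|w|^2dt .$$
Let $\gamma_2(T)$ be the infimum of the numbers $\gamma$ for which some observer has error at most $\gamma N$ on all trajectories of the basic model. When $q_0=0$, an observer with finite gain is exact at $T$.

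### A. Optimal gain

**Proposition 2.** Let $q$ solve
$$\dot q=2aq-q^2+c^2,\qquad q(0)=q_0. \tag{10}$$
Then the following statements hold.

**F1** The optimal gain is
$$\gamma_2(T)=\frac1{|u(T)|\sqrt{q(T)}}. \tag{11}$$
It is infinite exactly when $q_0=0$ and $c\equiv0$ on $[0,T]$.

**F2** Put $k:=(q+jc)e^{j\varphi}$. At every $T$ with $q(T)>0$, the gain (11) is attained by the estimate $|\hat f|$, where
$$\begin{aligned}
\dot\chi&=(a-q)\zeta+\Re\big[k^*e^{j\theta}(v-R_si)+\dot k^*m\big],\\
\zeta&=\chi-\Re(k^*m),\qquad \zeta(0)=q_0r_0,\qquad \hat f=\frac{\zeta}{q|u|}.
\end{aligned} \tag{12}$$

**F3** Fix a smooth $v$, constants $\eta,R_f^0>0$, and a solution of the full model with $w=0$ and $r(0)=r_0$. Assume that its fault signal $f_0$ has finitely many zeros in $[0,T]$ and that $f_0(T)\ne0$. Fix any integer $l\ge0$ and any $\delta_0>0$. Then (11) remains a lower bound when the observer only has to work on solutions of the full model with this $v$, this $\eta$, and
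$$\|R_f(\cdot)-R_f^0\|_{C^l[0,T]}<\delta_0 .$$

*Proof:* Write (10) as $\dot q=(2a-q)q+c^2$. Variation of constants shows that $q\ge0$, and that $q(T)=0$ exactly in the stated case. Since $\dot q\le2aq+c^2$, the solution is global.

For $s\in H^1(0,T)$ define
$$J(s):=q_0s(0)^2+\int_0^T\big[(\dot s+as)^2+c^2s^2\big]dt .$$
By (10), the integrand equals $\frac d{dt}(qs^2)+(\dot s+(a-q)s)^2$. Therefore
$$q(T)=\min\{J(s):s(T)=1\}, \tag{13}$$
and the minimizer $s_*$ solves $\dot s_*=(q-a)s_*$.

*Upper bound.* Equations (12) give $\dot\zeta=(a-q)\zeta+\Re(k^*y)$. Equations (4) and (10) give
$$\frac d{dt}(qr)-(a-q)qr=q(\dot r+ar)+c^2r=\Re(k^*\mathcal Df).$$
By (3), the difference $z:=qr-\zeta$ satisfies $\dot z=(a-q)z+\Re(k^*e^{j\theta}w)$. Multiplying by $s_*$ and integrating,
$$z(T)=s_*(0)q_0(r(0)-r_0)+\int_0^Ts_*\Re(k^*e^{j\theta}w)\,dt.$$
Since $|k|^2s_*^2=(\dot s_*+as_*)^2+c^2s_*^2$, the Cauchy–Schwarz inequality yields $z(T)^2\le J(s_*)N^2=q(T)N^2$. As $f-\hat f=z/(q|u|)$, the gain of (12) is at most (11).

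*Lower bound.* Take a trajectory with $w=0$, $r(0)=r_0$ and a fault $f_0$ with $f_0(T)\neq0$. It has $N=0$, so an observer of finite gain $\gamma$ must return $|f_0(T)|$.

Put $g:=s_*/|u|$. By Lemma 1, the fault $f_0+\delta g$ with voltage error $\delta e^{-j\theta}\mathcal Dg$ produces the same data. For small $\delta>0$, the error on this trajectory is $\delta/|u(T)|$, while $N=\delta\sqrt{q(T)}$. This proves F1 and F2.

*Full model.* Let $\rho_0$ be the value of $\rho$ at $R_f^0$, and define
$$\mathcal Ng:=\frac d{dt}(\ell g)+\rho_0g+\Re\,\mathcal Dg .$$
This first-order operator has smooth coefficients, and its leading coefficient $\ell+\Re u$ is positive.

Choose smooth functions $h_n$, each vanishing in a neighborhood of the zeros of $f_0$, with $h_n\to\mathcal Ng$ in $L_2$. Solve $\mathcal Ng_n=h_n$ with $g_n(T)=g(T)$. Each $g_n$ is smooth, and variation of constants gives $g_n\to g$ in $H^1$. Fix $n$ and set
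$$f=f_0+\delta g_n,\qquad w=\delta e^{-j\theta}\mathcal Dg_n,\qquad \rho=\rho_0-\frac{\delta h_n}{f_0+\delta g_n},$$
with $\rho=\rho_0$ outside the support of $h_n$.

On that support $|f_0|$ is bounded away from zero. Hence $\rho$ is smooth for small $\delta$, and it tends to $\rho_0$ in $C^l$ as $\delta\to0$. The corresponding $R_f$ is therefore admissible for small $\delta$. The loop equation holds because
$$\frac d{dt}(\ell f)+\rho f+\Re[e^{j\theta}(v+w)]=\delta h_n+(\rho-\rho_0)f=0.$$
The data are again those of the reference solution, so $\gamma\sqrt{J(|u|g_n)}\ge1/|u(T)|$. Letting $n\to\infty$ proves F3. ∎

### B. Finite convergence time

The *sweep* of a motion is $\max_{[0,T]}\theta-\min_{[0,T]}\theta$, with $\theta$ taken as a real variable.

**Proposition 3.** An observer exact at $T$ exists if and only if $c\not\equiv0$ on $[0,T]$. In particular:

**(i)** If $L_d=L_q$, no such observer exists, whatever the motion.

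**(ii)** If $L_d\ne L_q$, the observer (12) with $q_0=0$ is exact for every motion whose sweep is at least
$$\theta_c:=\arctan\sqrt{L_+/L_-}.$$

**(iii)** Every smaller sweep is realized by a smooth motion, on some interval $[0,T]$, for which no observer is exact at $T$.

*Proof:* Sufficiency follows from F2. If $c\equiv0$ and $q_0=0$, the signal $g=s_*/|u|$ satisfies $\mathcal Dg=0$ and $g(T)\ne0$. Both trajectories in the lower bound above then have $w=0$, which proves necessity. Claim (i) follows from (5).

Let $\Delta\neq0$ and $d(\theta):=L_d\cos^2\theta-L_q\sin^2\theta$. The identity $c\equiv0$ means $\omega d(\theta)=R_s\sin\theta\cos\theta$. The right side is nonzero at the zeros of $d$. Such a motion therefore avoids these zeros and solves
$$\dot\theta=\frac{R_s\sin\theta\cos\theta}{d(\theta)}. \tag{14}$$
The equilibria of (14) are the multiples of $\pi/2$. By uniqueness, a nonconstant solution stays in an open arc between an equilibrium and an adjacent zero of $d$. These arcs have lengths $\arctan\sqrt{L_d/L_q}$ and $\arctan\sqrt{L_q/L_d}$. Thus $c\equiv0$ forces a sweep below $\theta_c$, which proves (ii).

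On an open arc of length $\theta_c$, the vector field (14) is smooth and nonzero. Its solutions traverse any compact subarc in finite time, and the equilibria realize sweep zero. This proves (iii). ∎

### C. Discussion

(i) *Isotropic motors.* If $L_d=L_q$ and $q_0>0$, then (12) reduces to $L\dot{\hat f}+R_s\hat f=\Re y$. The signal $\Re[e^{j\theta}(\hat x-i)]$ solves the same equation. With matching initial values, the optimal observer is thus the OLO projected on the faulty axis.

(ii) *A usable regression for the GPEBO.* Write $\hat x-x=\Phi\Theta$ as in [1]. For $w=0$,
$$\Im[e^{j\theta}(\hat x-i)]=[\,\sin\theta\ \ \cos\theta\,]\,\Phi\,\Theta .$$
This regressor fails to be IE exactly when some nonzero unforced solution of (7) has the form $ge^{-j\theta}$ with $g$ real. That means $\mathcal Dg=0$, which by (4) is possible exactly when $c\equiv0$. The regressor is therefore IE whenever any exact observer exists.

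(iii) *Signals required.* The observer (12) does not differentiate the current. Its coefficient $\dot k$ involves $\dot\omega$, which vanishes at constant speed.

## V. Accuracy as a Function of Speed and Saliency

At constant speed $\omega\ne0$, define
$$a_0:=\frac{R_s}{L},\qquad \tau:=\frac{\pi}{|\omega|},\qquad \nu:=\frac{|\omega\Delta|}{R_s}.$$
All $O(\cdot)$ bounds below hold for $|\sigma|\le\sigma_0$, where $\sigma_0\in(0,1/2]$ and the implied constants are absolute. In particular, they are uniform in $R_s$, $L$ and $\omega$.

The coefficients $a$ and $c$ have period $\tau$. With $S:=L/u-1=\sum_{n\ge1}(-\sigma)^ne^{2jn\theta}$, equation (6) becomes
$$a=a_0(1+\Re S),\qquad c=\Im[(a_0-2j\omega)S]. \tag{15}$$
The means of $S$ and $S^2$ vanish, and the mean of $|S|^2$ is $\sigma^2/(1-\sigma^2)$. Hence $a$ has mean $a_0$, and $c^2$ has mean
$$\bar c^{\,2}:=\frac{\sigma^2(a_0^2+4\omega^2)}{2(1-\sigma^2)},\qquad \bar c\ge0 .$$
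Put also $\beta:=2|\omega\sigma|=\nu a_0$, $\kappa:=a_0+\beta$ and $c_0:=2\omega\sigma\cos2\theta$. Then (15) gives
$$|a-a_0|+|c-c_0|=O(|\sigma|\kappa). \tag{16}$$

### A. Voltage errors of finite energy

**Proposition 4.** Let $\omega\neq0$ be constant, $\Delta\neq0$ and $q_0=0$.

**P1** If $T$ is a positive integer multiple of $\tau$, then
$$\Big|\ln\frac{q(T)}{\bar q(T)}\Big|\le(2a_0+\bar c)\tau,\qquad \bar q(T):=\frac{\bar c^{\,2}}{\mu\coth\mu T-a_0},\quad \mu:=\sqrt{a_0^2+\bar c^{\,2}}.$$

**P2** Every limit point of $\gamma_2(T)^2$ as $T\to\infty$ has the form
$$\frac{1+O(|\sigma|)}{LR_s\big(1+\sqrt{1+\nu^2/2}\big)}.$$

*Proof:* The function $\bar q$ solves (10) with $(a,c)$ replaced by $(a_0,\bar c)$. In (13), substitute $s=Wz$ with $W(t)=\exp\int_t^Ta$. This gives
$$q(T)=\min_{z(T)=1}\int_0^TW^2(\dot z^2+c^2z^2)\,dt.$$
The same formula holds for $\bar q$, with $\bar c$ and $\bar W=e^{a_0(T-t)}$. We compare the two integrals on each period $I=[n\tau,(n+1)\tau]$.

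The weights $W$ and $\bar W$ are monotone and agree at both ends of $I$. They therefore lie in a common interval $[W_I,e^{a_0\tau}W_I]$.

Let $X,Y,\bar Y$ be the $L_2(I)$ norms of $\dot z$, $cz$ and $\bar cz$. By the mean value theorem for integrals, each of $Y,\bar Y$ equals $\bar c\sqrt\tau\,|z(t)|$ at some point $t\in I$. The oscillation of $z$ on $I$ is at most $\sqrt\tau X$, so $|Y-\bar Y|\le\bar c\tau X$. For $X>0$, the derivative of $\ln(X^2+Y^2)$ with respect to $Y$ has modulus at most $1/X$. Thus $X^2+Y^2$ and $X^2+\bar Y^2$ differ by a factor of at most $e^{\bar c\tau}$; for $X=0$ they are equal. Including the weights, summing over $I$ and minimizing proves P1.

For P2, note that $q(t)>0$ for $t\ge\tau$, that $\dot q\ge q(2R_s/L_+-q)$, and that $2R_s/L_+>a_0$. Together with (10) and $a+|c|=O(\kappa)$, these facts give $a_0\le q=O(\kappa)$ for all large $t$. Set
$$z:=q-\frac{\beta^2}{8\omega}\sin4\theta,\qquad \mu_0:=\sqrt{a_0^2+\beta^2/2}\ge\frac{\kappa}{\sqrt3}.$$
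Then $|z-q|\le|\sigma|\beta/4$ and $\dot q-\dot z=c_0^2-\beta^2/2$. By (10) and (16), for large $t$,
$$\dot z=-(z-a_0-\mu_0)(z-a_0+\mu_0)+O(|\sigma|\kappa^2).$$
The second factor is at least $\mu_0-\beta/8\ge\kappa/3$. Hence $\limsup|q-a_0-\mu_0|=O(|\sigma|\kappa)$. Substituting in (11), with $|u|=L(1+O(|\sigma|))$, proves P2. ∎

**Remark 2.** Suppose $|\sigma|\le1/2$ and $|\omega|\ge a_0$. The bound in P1 is then at most $3\pi$, and $\bar c$ is comparable to $|\omega\Delta|/L$. For the horizons in P1 with $\mu T\le1$, the quantity $\mu\coth\mu T-a_0$ is comparable to $1/T$. The least gain of an observer that is exact this early is therefore $1/(|\omega\Delta|\sqrt T)$, up to absolute constants.

### B. Bounded voltage errors

Consider the basic model with arbitrary initial state and $|w|\le\varepsilon$ almost everywhere, where $\varepsilon>0$ is known. Denote the minimax error by $\varepsilon\gamma_\infty(T)$.

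Define the normalized complete elliptic integral
$$\mathcal M(\xi):=\frac2\pi\int_0^{\pi/2}\sqrt{1-\xi^2\sin^2\alpha}\,d\alpha,\qquad 0\le\xi\le1.$$
It decreases from $1$ to $2/\pi$. For $0<\nu<\pi/2$, let $G(\nu)$ be the unique root in $(0,1/\nu)$ of $G=\mathcal M(\nu G)$. For $\nu\ge\pi/2$, let $G(\nu):=1/\nu$. In both cases
$$\nu G\le1,\qquad G\le\mathcal M(\nu G)\le1. \tag{17}$$

**Proposition 5.** Let $\Delta\ne0$.

**(i)** If $0<\omega_-\le|\omega(t)|\le\omega_+$ on $[0,T]$ and $T\ge\pi/(2\omega_-)$, then
$$\frac1{R_s+\omega_+|\Delta|}\le\gamma_\infty(T)\le\frac{L_++\frac\pi2|\Delta|}{L_-}\cdot\frac1{\omega_-|\Delta|}. \tag{18}$$

**(ii)** At constant nonzero speed, every limit point of $\gamma_\infty(T)$ as $T\to\infty$ has the form
$$\big(1+O(|\sigma|)\big)\frac{G(\nu)}{R_s}.$$
The leading term equals $1/|\omega\Delta|$ exactly when $|\omega|\ge\omega_c:=\pi R_s/(2|\Delta|)$.

*Proof:* We first show that
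$$\gamma_\infty(T)=\sup\{g(T):|\mathcal Dg|\le1\}=\frac{\sup\{s(T):|\dot s+as+jcs|\le1\}}{|u(T)|}. \tag{19}$$
Call the first supremum $\Gamma$. By Lemma 1, the values of $f(T)$ compatible with given data form a set of diameter at most $2\varepsilon\Gamma$. If $\Gamma<\infty$, the modulus of its midpoint estimates $|f(T)|$ within $\varepsilon\Gamma$. Conversely, take a feasible $g$ and a trajectory with $w=0$ and $f_0(T)\ge\varepsilon|g(T)|$. The faults $f_0\pm\varepsilon g$ are both compatible with its data, so they force an error of $\varepsilon|g(T)|$. The second equality in (19) follows from (4).

*Claim (i).* Since $|\dot u|=|\omega\Delta|$, the constant $g=1/(R_s+\omega_+|\Delta|)$ is feasible. This gives the lower bound.

A feasible $s$ satisfies $|cs|\le1$ everywhere, by continuity. For each $t\ge\pi/(2\omega_-)$, there is a time $t_1\in[t-\pi/(2\omega_-),t]$ at which $\theta$ is a multiple of $\pi/2$. At that time $|c|=|\omega\Delta|/|u|$. Since $|\dot s+as|\le1$ and $a>0$,
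$$|s(t)|\le|s(t_1)|+(t-t_1)\le\frac{L_+}{\omega_-|\Delta|}+\frac{\pi}{2\omega_-}. \tag{20}$$
Dividing by $|u(T)|\ge L_-$ proves the upper bound.

*Claim (ii), lower bound.* Put
$$s_0:=\frac{G}{a_0},\qquad H:=\sqrt{1-c_0^2s_0^2},\qquad h:=\frac{G}{\mathcal M(\nu G)}H .$$
By (17), $\beta s_0\le1$, $\kappa s_0\le2$ and $0\le h\le H$. The mean of $H$ is $\mathcal M(\nu G)$, so $h$ has mean $G$. From $1-\beta s_0\le H\le1$ we get $|h-G|\le\beta s_0$. Consequently $P(t):=\int_T^t(h-G)$ is periodic and satisfies
$$|P|\le\bar P:=\tau\beta s_0=2\pi|\sigma|s_0 .$$
For $s:=s_0+P$ we have
$$\dot s+a_0s+jc_0s=(h+jc_0s_0)+(a_0+jc_0)P.$$
The first term has modulus at most one, and the second is $O(|\sigma|)$. By (16), $|\dot s+as+jcs|\le1+O(|\sigma|)$. Since $s(T)=s_0=LG/R_s$, rescaling $s$ and applying (19) gives the lower bound.

*Claim (ii), upper bound.* If $\nu\ge\pi/2$, it follows from (18). Let $\nu<\pi/2$, so that $h=H$ and $\kappa<3a_0$, and let $s$ be feasible.

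The bounds (20), $|\dot s+as|\le1$ and $a\ge R_s/L_+>a_0/2$ imply that $|s|\le2/a_0$ after a time $t_2$ independent of $s$ and $T$. By (16), after dividing $s$ by a factor $1+O(|\sigma|)$ we may assume that $|\dot s+a_0s+jc_0s|\le1$ on $[t_2,T]$.

Set $z:=s-s_0-P-\bar P$. Wherever $z>0$ we have $s-s_0\ge z>0$. Almost everywhere on that set,
$$\dot s+a_0s\le\sqrt{1-c_0^2s^2}\le H,\qquad\text{so}\qquad \dot z\le-a_0(s-s_0)\le-a_0z .$$
The positive part of $z$ therefore decays exponentially, and
$$s(T)\le s_0+2\bar P+\frac{2}{a_0}e^{-a_0(T-t_2)}.$$
This bound is uniform in $s$. Applying (19) and letting $T\to\infty$ completes the proof. ∎

**Remark 3.** By (19) and Lemma 1, $\varepsilon\gamma_\infty(T)$ is also the supremum of $|f(T)|$ over faulty trajectories whose data coincide with those of an undisturbed healthy motor. In the basic model it therefore limits detection as well as estimation. The midpoint estimator uses $y$, and hence the derivative of the current, so it serves as a benchmark.

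## VI. Numerical Examples

The following numbers are evaluations of the formulas above.

*The motor simulated in [1]* has $L_d=L_q=1.679$ mH and $R_s=1.5\ \Omega$. No observer is exact at any finite time, even with known location. The optimal observer forgets its initial error with the time constant of the OLO, $L/R_s\approx1.12$ ms.

*The experimental motor of [3]* has $L_d=3.29$ mH, $L_q=3.12$ mH and $R_s=0.727\ \Omega$. Here $\theta_c\approx45.8^\circ$ and $\omega_c\approx6.7\times10^3$ rad/s. FCT is available after a short sweep. For $|\omega|\ll\omega_c$, however, $G(\nu)$ is close to one, and the leading term of the optimal error stays near $\varepsilon/R_s$.

*An illustrative traction motor* has $L_d=0.2$ mH, $L_q=0.4$ mH, $R_s=20$ m$\Omega$ and $\omega=3000$ rad/s. With known location, (12) is exact after $0.32$ ms, whereas $L/R_s=15$ ms. By (18), the optimal error after a quarter turn lies between $1.6$ and $6.0$ A per volt of voltage uncertainty. The corresponding lower bound for the OLO, from Corollary 1, is $50$ A per volt.

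## VII. Concluding Remarks

With the model and the signals that it uses, the linear observer of [1] cannot be improved in the worst case. Exact reconstruction of arbitrary fault currents at a given finite time requires both saliency and knowledge of the faulty phase. When both are present, Propositions 2–5 give the sweep needed and the attainable accuracy.

The lower bounds remain valid if current noise or parameter uncertainty is added, since this only enlarges the set of admissible trajectories. The upper bounds assume neither. Three questions are left open:

- the optimal error when the currents are also noisy;
- the optimal error for the full model with exactly constant $R_f$ and a prescribed voltage, which neither Proposition 1(iii) nor F3 covers;
- the improvement available from a mechanical model with known load.

## Appendix A: List of Acronyms

| Acronym | Meaning |
|---|---|
| FCT | Finite convergence time |
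| GPEBO | Generalized parameter estimation-based observer |
| IE | Interval excitation |
| (I)PMSM | (Interior) permanent magnet synchronous motor |
| ITSCF | Inter-turn short-circuit fault |
| OLO | Open-loop observer |

## Appendix B: Derivation of Equation (2)

In our notation, the third voltage equation of [1, Appendix E] is
$$0=\eta R_s\Re(e^{j\theta}i)+(\eta R_s+R_f)i_f+\frac d{dt}\big[\eta\,\Re m+\eta L_{AA}f\big],$$
where $L_{AA}$ is the self-inductance of the faulty phase. The real part of (3) reads
$$\Re\dot m+R_s\Re(e^{j\theta}i)=\Re[e^{j\theta}(v+w)]-\frac d{dt}(f\,\Re u)-R_sf .$$
Divide the first equation by $\eta$, substitute the second, and use $i_f=3f/(2\eta)$. The result is (2), with $\ell=L_{AA}-\Re u$. The computation does not require $R_f$ to be constant. A decoupled loop equation of this form appears in [3].
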